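\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Uvar}{U_{\mathsf{Var}}}
\newcommand{\hatl}{\widehat{\ell}}
\newcommand{\inpr}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Data- and Variance-dependent\\ Regret Bounds for Online Tabular MDPs}
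\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the best-of-both-worlds regret bounds stated by Li, Tsuchiya, and Yamanishi (2026) for global optimization in tabular Markov decision processes (MDPs) with known transitions. These comprise first-order, second-order, and path-length bounds for adversarial losses, and variance- and gap-dependent bounds for corrupted stochastic losses. The proof rests on two identities. The first writes the shifted loss estimator as a sum of conditional expectations, so that its moment bounds follow from Jensen's inequality. The second is the update formula for a running variance, which handles both loss predictors and removes all concentration arguments. We change one line of the original algorithm, and a change is necessary: with its published learning rates, that algorithm has regret $\Omega(T^{2/3})$ on an MDP with three states. After the change, every stated bound holds, two remainder terms become smaller, and a single predictor attains all the bounds at once.
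\end{abstract}

\section{Introduction}

In an online episodic MDP, a learner runs one policy in each of $T$ episodes, sees only the losses on its own trajectory, and competes with the best fixed policy. If the transitions are known, this is a linear problem over the polytope of occupancy measures \citep{zimin2013}. Methods that work directly on this polytope are called \emph{global optimization} methods.

Such methods can adapt to easy losses in two ways. Best-of-both-worlds algorithms have regret of order $\sqrt T$ against an adversary and of order $\log T$ on stochastic losses \citep{jin2020,jin2021}. Data-dependent algorithms replace $T$ by a quantity such as the loss of the best policy \citep{lee2020}. The main result of \citet[Theorems 4.1 and 4.2]{li2026} combines the two, and adds adaptivity to the fluctuation, the path length, and the variance of the losses.

Their proof goes through 24 lemmas. Much of it is spent on three separate calculations with conditional occupancy measures, on a separate analysis of each of two loss predictors, and on concentration bounds for empirical means under corruption. It also contains an invalid step, in which a minimum of two sums is replaced by a sum of minima. We therefore ask:

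\begin{center}
\emph{Can all of these bounds be obtained by a short and elementary argument?}
\end{center}

\subsection*{Contributions of This Paper}

\begin{table}[t]
\centering
\caption{Comparison of the two proofs of Theorems~\ref{thm:gd} and~\ref{thm:mean}.}
\label{tab:proofs}
\smallskip
\small
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Lemmas of \citet{li2026}} & \textbf{This work}\\
\midrule
Moments of the shifted estimator & D.3--D.5 & Jensen's inequality (Lemma~\ref{lem:score})\\
Prediction errors & F.9--F.13 & running variance (Lemma~\ref{lem:pred})\\
Concentration of empirical means & F.1, F.2, F.4--F.8 & not needed, by \eqref{eq:lambda}\\
Self-bounding & F.14, F.15 & same technique (Lemma~\ref{lem:self})\\
Regret and learning rates & C.1--C.3, D.1, D.2, D.7, D.8 & one potential (Lemma~\ref{lem:regret})\\
\bottomrule
\end{tabular}
\end{table}

In Section~\ref{sec:global}, we obtain every bound of those two theorems, with no loss in any parameter or logarithm. The proof uses four short lemmas, all proved in Appendix~\ref{app:upper}. Table~\ref{tab:proofs} shows what each one replaces. The simpler argument also improves the remainder of the variance-aware gap-dependent bound. It further shows that one algorithm attains this bound together with the path-length bound, for which \citet{li2026} use different predictors.

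Our algorithm differs from theirs in one line of the learning-rate update. In Section~\ref{sec:lower}, we show that the two theorems are false for the algorithm as published, so no proof can avoid modifying it. This counterexample is not used in the proof of the upper bounds.

\citet[Theorems 5.2 and 5.3]{li2026} also give larger bounds for a policy optimization algorithm. Our algorithm satisfies those bounds as well, but we do not reanalyze that second algorithm. Appendix~\ref{app:related} discusses further related work and the origin of each technique.

\section{Preliminaries}

We use the model of \citet{li2026}.

\paragraph{Notation.}
The symbol $\lesssim$ hides absolute constants. Products, quotients, and powers of functions are taken pointwise.

\paragraph{Episodic tabular MDPs.}
The state space $\calS$ has $S$ elements and is divided into layers $\calS_0=\{s_0\},\calS_1,\dots,\calS_{H-1}$, and $h(s)$ is the layer of $s$. The action space $\calA$ has $A$ elements, and $\calX=\calS\times\calA$. A known kernel $P$ moves each layer to the next, and the last layer to a terminal state of value zero. Unreachable states are deleted, and $T\ge\max\{2,S,A\}$.

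For a policy $\pi$ and $f\colon\calX\to\mathbb R$, define
\[
Q^\pi(s,a;f)=f(s,a)+\E_{s'\sim P(\cdot\mid s,a)}V^\pi(s';f),\qquad
V^\pi(s;f)=\E_{a\sim\pi(\cdot\mid s)}Q^\pi(s,a;f),
\]
and let $\Adv^\pi(f)$ be the function $(s,a)\mapsto Q^\pi(s,a;f)-V^\pi(s;f)$. The occupancy measure $q^\pi(x)$ is the probability that $\pi$ visits $x\in\calX$. These measures form a convex polytope $\Omega$, and each positive $q\in\Omega$ is the occupancy measure of the policy $\pi(a\mid s)\propto q(s,a)$ \citep{zimin2013}. Telescoping $V^\pi$ along a trajectory gives the performance difference identity \citep{kakade2002}:
\begin{equation}\label{eq:pdl}
\inpr{q,\Adv^\pi(f)}=\inpr{q-q^\pi,f}\qquad\text{for all }q\in\Omega.
\end{equation}

In episode $t$, the learner picks a policy $\pi_t$ from past observations, and the environment picks $\ell_t\colon\calX\to[0,1]$. The learner then draws a trajectory $x_{t,0},\dots,x_{t,H-1}\in\calX$ from $\pi_t$ and observes $\ell_t$ on it. With $q_t=q^{\pi_t}$, the regret is
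\[
\Reg_T=\max_\pi\E\sum_{t=1}^T\inpr{q_t-q^\pi,\ell_t}.
\]

\paragraph{Additional notation.}
Let $\I_t(x)$ and $\I_t(s)$ indicate a visit to $x$ and to $s$ in episode $t$. The expectation $\E_t$ is over the trajectory of episode $t$, given the past and the losses of that episode. Thus $\E_t\I_t(x)=q_t(x)$. For a sequence $y=(y_t)$ of random functions on $\calX$, put
\[
\Gamma_t(y)=\sum_{x\in\calX}\Big(\sum_{\tau\le t}y_\tau(x)^2\Big)^{1/2},\qquad
\calE(y)=\E\sum_{t=1}^T\sum_{k=0}^{H-1}y_t(x_{t,k})^2 .
\]
The seminorm $\Gamma_t$ is nondecreasing in $t$. The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:cs}
\E\,\Gamma_T(y)\le\Big(SA\,\E\sum_{t,x}y_t(x)^2\Big)^{1/2}.
\end{equation}

\subsection{Regimes of Environments}

In the \emph{adversarial regime}, $\ell_t$ may depend arbitrarily on earlier episodes. In the \emph{stochastic regime with adversarial corruption}, a function $\ell'_t\colon\calX\to[0,1]$ is drawn from a fixed distribution, independently of the past, and the environment then alters it to $\ell_t$. The amount of corruption is
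\[
\calC=\E\sum_{t=1}^T\sum_{h=0}^{H-1}\max_{x\in\calS_h\times\calA}|\ell_t(x)-\ell'_t(x)|.
\]
Let $\mu(x)$ and $\sigma^2(x)$ be the mean and variance of $\ell'_t(x)$. Let $\pi^\star$ be a deterministic policy that is optimal for $\mu$ from every state. The gaps are $\Delta=\Adv^{\pi^\star}(\mu)\ge0$, and we write $\calN=\{(s,a):a\ne\pi^\star(s)\}$. Gap-dependent bounds are understood to be vacuous unless $\Delta>0$ on $\calN$.

\subsection{Optimistic Follow-the-Regularized-Leader}

Given loss estimates $\hatl_\tau$, a prediction $m_t\colon\calX\to[0,1]$, and inverse learning rates $\beta_t(x)>0$, optimistic follow-the-regularized-leader \citep{rakhlin2013} with the log-barrier plays
\begin{equation}\label{eq:oftrl}
q_t=\argmin_{q\in\Omega}\Big\{\Big\langle q,\sum_{\tau<t}\hatl_\tau+m_t\Big\rangle+\sum_x\beta_t(x)\log\frac1{q(x)}\Big\}.
\end{equation}
The minimizer is unique and positive. The prediction at $x$ changes only when $x$ is visited, and the $n$th visit updates it by
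\begin{equation}\label{eq:pred}
m_{t+1}(x)=m_t(x)+\xi_n\big(\ell_t(x)-m_t(x)\big).
\end{equation}
The \emph{gradient descent predictor} has $m_1=1/2$ and $\xi_n=1/4$. The \emph{empirical mean predictor} has $m_1=0$ and $\xi_n=1/n$.

\section{Complexity Measures in Online MDPs}

We recall the measures used by \citet{li2026}. None of them is known to the learner. In the adversarial regime, the first-order, second-order, and path-length measures are
\begin{gather*}
L^\star=\min_\pi\E\sum_{t=1}^T\inpr{q^\pi,\ell_t},\qquad
Q_\infty=\min_{\ell^\star\in[0,1]^{\calX}}\E\sum_{t=1}^T\sum_{h=0}^{H-1}\max_{x\in\calS_h\times\calA}(\ell_t(x)-\ell^\star(x))^2,\\
V_1=\E\sum_{t=1}^{T-1}\|\ell_{t+1}-\ell_t\|_1 .
\end{gather*}
In the stochastic regime, the occupancy-weighted variance and its conditional version are
\[
\V=\max_\pi\inpr{q^\pi,\sigma^2},\qquad \V^c(s)=\max_{\pi,a}Q^\pi(s,a;\sigma^2).
\]

\section{Global Optimization}\label{sec:global}

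\subsection{Algorithm}

\begin{algorithm}[t]
\caption{Global optimization with a common choice of shift for all coordinates}
\label{alg:go}
\textbf{Input:} the MDP, a predictor $(m_t)$, and $\beta_1\equiv2H$. For $t=1,\dots,T$:
\begin{enumerate}
\item Compute $q_t$ by \eqref{eq:oftrl}, and run the policy $\pi_t(a\mid s)\propto q_t(s,a)$.
\item Writing $e_t=\ell_t-m_t$, compute from the observed losses
\[
u_t=\I_te_t,\qquad \hatl_t=m_t+u_t/q_t,\qquad v_t=q_t\,\Adv^{\pi_t}(u_t/q_t).
\]
\item Let $z_t=u_t$ if $\Gamma_t(u)\le\Gamma_t(v)$, and $z_t=v_t$ otherwise. Set $\zeta_t=z_t^2$.
\item Set $\beta_{t+1}=\beta_t+\zeta_t/(\beta_t\log T)$, and update the predictor.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:go} uses the importance-weighted estimator $\hatl_t$, for which $\E_t\hatl_t=\ell_t$. The vector $u_t$ is the observed prediction error, and $v_t$ is the same error after the loss shift of \citet{jin2021}. The two are interchangeable on $\Omega$: applying \eqref{eq:pdl} with $\pi=\pi_t$ to $q$ and to $q_t$ gives
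\begin{equation}\label{eq:shift}
\inpr{q-q_t,\,u_t/q_t}=\inpr{q-q_t,\,v_t/q_t}\qquad\text{for all }q\in\Omega.
\end{equation}
Step 3 tunes the learning rates to whichever sequence has been smaller so far. This leads to
\[
\Reg_T\lesssim HSA\log T+\sqrt{\log T}\;\E\min\{\Gamma_T(u),\Gamma_T(v)\}.
\]
The sequence $u$ gives the gap-independent bounds. The sequence $v$ gives the gap-dependent ones, because it sums to zero over the actions at each state, so the optimal action can be dropped.

Steps 1, 2, and 4 are exactly those of \citet[Algorithm 1]{li2026}, with $\beta_t=1/\eta_t$. In place of Step 3, they use the coordinatewise rule
\begin{equation}\label{eq:old}
\zeta_t(x)=\min\{u_t(x)^2,v_t(x)^2\}.
\end{equation}

\subsection{Regret Upper Bounds}

The following statements are proved in Appendix~\ref{app:upper}.

\begin{thm}\label{thm:gd}
With the gradient descent predictor, Algorithm~\ref{alg:go} satisfies
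\[
\Reg_T\lesssim\sqrt{SA\log(T)\min\{L^\star,HT-L^\star,Q_\infty,V_1\}}+HSA\log T .
\]
In the stochastic regime with adversarial corruption, it also satisfies
\begin{align*}
\Reg_T&\lesssim\sqrt{SA\log(T)(\V T+\calC)}+HSA\log T,\\
\Reg_T&\lesssim U+\sqrt{U\calC}+HSA\log T,\qquad\text{where } U=\sum_{x\in\calN}\frac{H^2\log T}{\Delta(x)} .
\end{align*}
\end{thm}

\begin{thm}\label{thm:mean}
With the empirical mean predictor, Algorithm~\ref{alg:go} satisfies the three bounds of Theorem~\ref{thm:gd}, with $V_1$ removed from the minimum. In the stochastic regime with adversarial corruption, it also satisfies
\[
\Reg_T\lesssim\Uvar+\sqrt{\Uvar\calC}+H\sqrt{SA\,\calC\log T}+HSA\log T,
\]
where $\Uvar=\sum_{(s,a)\in\calN}H\V^c(s)\log(T)/\Delta(s,a)$.
\end{thm}

In \citet[Theorem 4.2]{li2026}, the last two terms are $\sqrt{HS^2A^2\calC}\log T$ and $H^{1/2}(SA\log T)^{3/2}$. Each is $\sqrt{SA\log(T)/H}$ times ours, and $H\le S$. All other terms in the two theorems agree with theirs. Their Remark 4.3 also carries over.

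\begin{rem}\label{rem:uncorr}
If the values of $\ell'_t$ in different layers are uncorrelated, Theorem~\ref{thm:mean} holds with $\Uvar/H$ in place of $\Uvar$.
\end{rem}

Our proof uses a predictor only through its cumulative squared error, so the two predictors can be merged.

\begin{cor}\label{cor:mix}
Let $m^1$ and $m^2$ be the two predictors, run on the same observations, and set
\[
m_t=\frac{w_t^1m_t^1+w_t^2m_t^2}{w_t^1+w_t^2},\qquad
w_t^j=\exp\Big(-\frac12\sum_{\tau<t}\I_\tau\cdot(\ell_\tau-m^j_\tau)^2\Big).
\]
With this predictor, Algorithm~\ref{alg:go} satisfies all the bounds of Theorems~\ref{thm:gd} and~\ref{thm:mean}.
\end{cor}

\section{Regret Lower Bound for the Coordinatewise Rule}\label{sec:lower}

Identity \eqref{eq:shift} allows a choice between the whole vectors $u_t$ and $v_t$. It need not hold for a vector that takes some coordinates from each. The proof of \citet[Lemma D.8]{li2026} nevertheless bounds the stability term by the coordinatewise minimum \eqref{eq:old}. The next theorem, proved in Appendix~\ref{app:lower}, shows that the conclusion fails too.

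\begin{thm}\label{thm:lower}
Run Algorithm~\ref{alg:go} with \eqref{eq:old} in place of Step 3, and with either predictor in \eqref{eq:pred}. There is an MDP with $H=2$, $S=3$, and $A=2$, and an environment in the adversarial regime, such that
\[
\Reg_T\ge\frac{T-1}{520\,T^{1/3}}-\frac12 .
\]
\end{thm}

On this MDP, the bounds of Theorems~\ref{thm:gd} and~\ref{thm:mean} are $O(\sqrt{T\log T})$. In the construction, $u_t$ vanishes on the first layer, while $v_t$ is small on the second whenever the learner plays well. The rule \eqref{eq:old} then overlooks the prediction error on both layers, and the learning rates stay too large.

\section{Conclusion}

After a one-line correction of the learning rates, the global optimization bounds of \citet{li2026} follow from a potential argument and two elementary identities. Our moment bounds use the true law of the trajectory in the definition of the shift. Whether they have an equally simple analogue for estimated transitions is left open.

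\appendix

\section{Further Discussion of Related Work}\label{app:related}

\paragraph{Best-of-both-worlds algorithms for MDPs.}
Loss shifting in MDPs is due to \citet{jin2021}, and \citet{jin2023} combined it with adaptive log-barrier rates for each state-action pair. The closest earlier simplification is that of \citet{ito2025}. They avoid the shift by building the score $Z_t$ of Appendix~\ref{app:aux} into the estimator. Their learning rates depend on the total loss of an episode, whereas the $Q_\infty$, $V_1$, and variance bounds here rest on prediction errors at individual pairs. Subsequent work on policy optimization treats unknown transitions \citep{li2026b} and the worst-case dependence on $H$ \citep{litsuchiya2026}. We know of no other proof of the bounds in Section~\ref{sec:global}.

\paragraph{Origin of the techniques.}
The variable $Z_t$ is the policy-gradient score \citep{williams1992}, and it also appears in the learning rates of \citet{dann2023}. Identity \eqref{eq:score} is a form of the hindsight expression for the advantage \citep{harutyunyan2019}. Our observation is that the shifted estimator has exactly this form, which makes its moment bounds immediate. The two predictors, and estimates like those in Lemma~\ref{lem:pred}, come from \citet{ito2021}, \citet{ito2022}, and \citet{tsuchiya2023}. Identity \eqref{eq:welford} is a weighted form of the update of \citet{welford1962}, and \eqref{eq:lambda} is the usual bias--variance decomposition of the squared loss. Alternating between two options so as to balance their costs is a familiar device; see, for example, \citet{derooij2014}. The potential argument is standard \citep{orabona2019}, as is self-bounding \citep{wei2018,zimmert2021}. The averaging in Corollary~\ref{cor:mix} is that of \citet{kivinen1999}.

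\section{Regret Analysis of Global Optimization (deferred from Section~\ref{sec:global})}\label{app:upper}

\subsection{Auxiliary Lemmas}\label{app:aux}

Define the linear map $G_tf=q_t\,\Adv^{\pi_t}(\I_tf/q_t)$, so that $v_t=G_te_t$. Advantages have mean zero under $\pi_t(\cdot\mid s)$, so $\sum_aG_tf(s,a)=0$ at every state. Define also the \emph{score}
\[
Z_t(s,a)=\I_t(s,a)-\pi_t(a\mid s)\I_t(s).
\]
It vanishes unless $s$ is visited, and given a visit it is a centered Bernoulli variable. Hence
\begin{equation}\label{eq:Z}
|Z_t(x)|\le1,\qquad \E_tZ_t(x)^2\le q_t(x),\qquad \sum_xZ_t(x)^2\le\sum_x|Z_t(x)|\le2H .
\end{equation}

\begin{lem}\label{lem:score}
Let $x=(s,a)$, and let $f$ be determined before the trajectory of episode $t$ is drawn. Then
\begin{align}
G_tf(x)&=\sum_{k\ge h(s)}\E_t[Z_t(x)\mid x_{t,k}]\,f(x_{t,k}),\label{eq:score}\\
\E_t\big[G_tf(x)^2\big]&\le H\,\E_t\Big[Z_t(x)^2\sum_{k\ge h(s)}f(x_{t,k})^2\Big].\label{eq:jensen}
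\end{align}
In particular, $|v_t(x)|\le H$ and $\E_tv_t(x)^2\le H^2q_t(x)$.
\end{lem}

\begin{proof}
Fix $g\colon\calX\to\mathbb R$. By the Markov property, $\sum_{k\ge h(s)}g(x_{t,k})$ has mean $Q^{\pi_t}(s,a;g)$ given a visit to $x$, and mean $V^{\pi_t}(s;g)$ given a visit to $s$. Therefore
\begin{align*}
q_t(x)\,\Adv^{\pi_t}(g)(x)
&=\E_t\Big[Z_t(x)\sum_{k\ge h(s)}g(x_{t,k})\Big]\\
&=\sum_{k\ge h(s)}\ \sum_{x'\in\calS_k\times\calA}\E_t[Z_t(x)\mid x_{t,k}=x']\,q_t(x')\,g(x').
\end{align*}
The first and last expressions agree for every $g$, so we may evaluate them at the realized $g=\I_tf/q_t$. This is \eqref{eq:score}. Applying the Cauchy--Schwarz inequality to its at most $H$ terms, and Jensen's inequality to each conditional expectation, gives \eqref{eq:jensen}. The claims about $v_t$ follow from $|e_t|\le1$ and \eqref{eq:Z}.
\end{proof}

\begin{lem}\label{lem:pred}
For any sequence of policies and any fixed $c\colon\calX\to[0,1]$,
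\begin{align}
\calE(e)&\le\min\big\{\tfrac43\,\calE(\ell-c),\,4V_1\big\}+2SA&&\text{for gradient descent},\label{eq:gd}\\
\calE(e)&\le\calE(\ell-c)+SA(1+\log T)&&\text{for the empirical mean}.\label{eq:mean}
\end{align}
\end{lem}

\begin{proof}
Fix $x$ and write $c$ for $c(x)$. Let $y_n$, $p_n$, and $d_n=y_n-p_n$ be the loss, prediction, and error at the $n$th visit to $x$. A variable equal to $y_n$ with probability $\xi_n$ and to $p_n$ otherwise has mean $p_{n+1}$ and variance $\xi_n(1-\xi_n)d_n^2$. Computing its second moment about $c$ gives
\begin{equation}\label{eq:welford}
(1-\xi_n)\,d_n^2=(y_n-c)^2+(\xi_n^{-1}-1)(p_n-c)^2-\xi_n^{-1}(p_{n+1}-c)^2 .
\end{equation}
Sum over $n$. For $\xi_n=1/4$, we get $\frac34\sum_n d_n^2\le\sum_n(y_n-c)^2+\frac34$. For $\xi_n=1/n$, we get $\sum_n d_n^2\le\sum_n(y_n-c)^2+\sum_nd_n^2/n$, and the last sum is at most $1+\log T$.

For $\xi_n=1/4$, we also have $d_{n+1}=\frac34d_n+y_{n+1}-y_n$ and $|d_1|\le\frac12$. Summing absolute values gives
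\[
\sum_nd_n^2\le\sum_n|d_n|\le2+4\sum_n|y_{n+1}-y_n|\le2+4\sum_{t<T}|\ell_{t+1}(x)-\ell_t(x)| .
\]
Now sum these three bounds over $x$ and take expectations.
\end{proof}

\begin{lem}\label{lem:self}
In the stochastic regime with adversarial corruption, suppose that $\sum_ay_t(s,a)=0$ and $\E\,y_t(x)^2\le w(x)\,\E\,q_t(x)$ for all $t$, $s$, and $x$. Then
\[
\E\,\Gamma_T(y)\le2\Big((\Reg_T+2\calC)\sum_{x\in\calN}\frac{w(x)}{\Delta(x)}\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $n=\E\sum_tq_t$. By \eqref{eq:pdl}, the independence of $\ell'_t$ and $q_t$, and the fact that occupancy measures have mass one on each layer,
\[
\inpr{n,\Delta}=\E\sum_t\inpr{q_t-q^{\pi^\star},\ell'_t}\le\Reg_T+2\calC .
\]
By the zero-sum condition and the triangle inequality, the pairs $(s,\pi^\star(s))$ contribute no more to $\Gamma_T(y)$ than the pairs in $\calN$. Jensen's inequality thus gives $\E\,\Gamma_T(y)\le2\sum_{x\in\calN}\sqrt{w(x)n(x)}$, and the Cauchy--Schwarz inequality finishes the proof.
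\end{proof}

\subsection{Common Regret Analysis}

\begin{lem}\label{lem:regret}
With any predictor taking values in $[0,1]$, Algorithm~\ref{alg:go} satisfies
\[
\Reg_T\le10HSA\log T+14\sqrt{\log T}\;\E\min\{\Gamma_T(u),\Gamma_T(v)\}.
\]
\end{lem}

\begin{proof}
Let $\bar q(x)=\max_{q\in\Omega}q(x)$ and
\[
F_t(q)=\sum_{\tau<t}\inpr{q,\hatl_\tau}+\sum_x\beta_t(x)\log\frac{\bar q(x)}{q(x)} .
\]
The logarithms are nonnegative on $\Omega$, and $q_t$ minimizes $F_t+\inpr{\cdot,m_t}$. Take a positive $q\in\Omega$ and put $r=q/q_t$. Using $\beta_{t+1}\ge\beta_t$, and then the first-order optimality of $q_t$ together with \eqref{eq:shift}, we get
\begin{align*}
F_{t+1}(q)&\ge F_t(q)+\inpr{q,m_t}+\inpr{q,u_t/q_t}\\
&\ge F_t(q_t)+\inpr{q_t,\hatl_t}+\inpr{\beta_t,\,r-1-\log r}+\inpr{z_t,\,r-1}.
\end{align*}
For real numbers $\rho>0$ and $|\theta|\le\frac12$, minimizing over $\rho$ shows that
\[
(1+\theta)(\rho-1)-\log\rho\ge\log(1+\theta)-\theta\ge-\theta^2 .
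\]
This applies to $\theta=z_t(x)/\beta_t(x)$, because $|z_t|\le H$ by Lemma~\ref{lem:score}. Hence
\[
\min_\Omega F_{t+1}\ge\min_\Omega F_t+\inpr{q_t,\hatl_t}-\sum_x\frac{\zeta_t(x)}{\beta_t(x)} .
\]
Put $B=\sum_x\beta_{T+1}(x)$. Since $\zeta_t/\beta_t=(\beta_{t+1}-\beta_t)\log T$ and $F_1\ge0$, summing over $t$ gives
\[
\sum_t\inpr{q_t-q,\hatl_t}\le B\log T+\sum_x\beta_{T+1}(x)\log\frac{\bar q(x)}{q(x)} .
\]
Given a comparator $\pi$, choose $q=(1-\frac1T)q^\pi+\frac1{SAT}\sum_xq^{(x)}$, where $q^{(x)}\in\Omega$ attains $\bar q(x)$. Then $\bar q/q\le SAT\le T^3$ and $\sum_t\inpr{q-q^\pi,\ell_t}\le H$. As $\hatl_t$ is unbiased,
\[
\Reg_T\le H+4\log(T)\,\E B .
\]

It remains to bound $B$. Squaring Step 4 and using $\zeta_t\le\beta_t^2/4\le\beta_t^2\log T$ gives
\begin{equation}\label{eq:beta}
\beta_{t+1}^2\le\beta_t^2+3\zeta_t/\log T,
\end{equation}
so $B\le2HSA+\sqrt{3/\log T}\;\Gamma_T(z)$. Split $z$ into two sequences according to the case taken in Step 3, filling the other episodes with zeros. If a case is last taken in episode $\tau$, its sequence has seminorm at most
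\[
\min\{\Gamma_\tau(u),\Gamma_\tau(v)\}\le\min\{\Gamma_T(u),\Gamma_T(v)\}.
\]
Thus $\Gamma_T(z)\le2\min\{\Gamma_T(u),\Gamma_T(v)\}$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gd}}

\begin{proof}
We may assume $\Reg_T\ge0$. For nonnegative numbers, the AM--GM inequality gives
\begin{equation}\label{eq:solve}
R\le a+\sqrt{b(R+c)}\quad\Longrightarrow\quad R\le2a+b+2\sqrt{bc}.
\end{equation}

\emph{1. Bounds for the adversarial regime.}
By \eqref{eq:cs}, $\E\,\Gamma_T(u)\le\sqrt{SA\,\calE(e)}$. Lemma~\ref{lem:regret} and \eqref{eq:gd} then give, for every $c\colon\calX\to[0,1]$,
\begin{equation}\label{eq:master}
\Reg_T\lesssim HSA\log T+\sqrt{SA\log(T)\min\{\calE(\ell-c),V_1\}} .
\end{equation}
The learner's expected total loss is $L^\star+\Reg_T$. With $\ell^\star$ attaining $Q_\infty$, we therefore have
\[
\calE(\ell)\le L^\star+\Reg_T,\qquad \calE(\ell-1)\le HT-L^\star,\qquad \calE(\ell-\ell^\star)\le Q_\infty .
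\]
Insert these in \eqref{eq:master}, and apply \eqref{eq:solve} in the first case.

\emph{2. Stochastic variance bound.}
Take $c=\mu$ in \eqref{eq:master}, and use
\[
\calE(\ell-\mu)\le2\calE(\ell-\ell')+2\calE(\ell'-\mu)\le2\calC+2\V T.
\]

\emph{3. Stochastic gap-dependent bound.}
By Lemma~\ref{lem:score}, Lemma~\ref{lem:self} applies to $v$ with $w=H^2$. Lemma~\ref{lem:regret} gives $\Reg_T\lesssim HSA\log T+\sqrt{U(\Reg_T+2\calC)}$, and \eqref{eq:solve} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}

\begin{proof}
The first three bounds follow as above, with \eqref{eq:mean} in place of \eqref{eq:gd}. For the last bound, split $e_t$ into the noise $\kappa_t=\ell'_t-\mu$ and the remainder $\lambda_t=e_t-\kappa_t$. Write $G\kappa$ and $G\lambda$ for the sequences $(G_t\kappa_t)$ and $(G_t\lambda_t)$, so that $\Gamma_T(v)\le\Gamma_T(G\kappa)+\Gamma_T(G\lambda)$. The law of the trajectory depends only on $\pi_t$. Hence $\kappa_t$ is independent of the past and the trajectory of episode $t$ taken together.

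\emph{1. The noise.}
Let $x=(s,a)$. By \eqref{eq:jensen} and this independence,
\begin{equation}\label{eq:noise}
\E\big[G_t\kappa_t(x)^2\big]\le H\,\E\Big[Z_t(x)^2\sum_{k\ge h(s)}\sigma^2(x_{t,k})\Big]\le H\,\V^c(s)\,\E\,q_t(x).
\end{equation}
For the second inequality, condition on the past and on $x_{t,h(s)}$. This determines $Z_t(x)$, and if $Z_t(x)\ne0$, the inner sum has conditional mean at most $\V^c(s)$. Then use \eqref{eq:Z}. Lemma~\ref{lem:self} now gives
\[
\sqrt{\log T}\;\E\,\Gamma_T(G\kappa)\le2\sqrt{\Uvar(\Reg_T+2\calC)} .
\]

\emph{2. The remainder.}
Expanding the squares shows that
\begin{equation}\label{eq:lambda}
\lambda_t^2=e_t^2-(\ell_t-\mu)^2+(\ell_t-\ell'_t)^2-2\kappa_t\cdot(\mu-m_t).
\end{equation}
The last term has mean zero along the trajectory. So \eqref{eq:mean} with $c=\mu$ gives $\calE(\lambda)\le SA(1+\log T)+\calC$. Summing \eqref{eq:jensen} over $x$, and using \eqref{eq:Z} and \eqref{eq:cs}, we obtain
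\[
\sqrt{\log T}\;\E\,\Gamma_T(G\lambda)\le\sqrt{2H^2SA\log(T)\,\calE(\lambda)}\lesssim HSA\log T+H\sqrt{SA\,\calC\log T}.
\]
Insert both estimates in Lemma~\ref{lem:regret} and apply \eqref{eq:solve}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:uncorr}]
Given the past and the trajectory, the terms of \eqref{eq:score} with $f=\kappa_t$ are centered and uncorrelated. Their second moments therefore add, and the Cauchy--Schwarz step in Lemma~\ref{lem:score} is not needed. So \eqref{eq:noise} holds without the factor $H$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
For $y\in[0,1]$, the function $p\mapsto\exp(-(y-p)^2/2)$ is concave on $[0,1]$. Each visit to $x$ thus multiplies $w_t^1(x)+w_t^2(x)$ by at most $\exp(-e_t(x)^2/2)$. This sum starts at $2$ and ends above each $w^j_{T+1}(x)$. Taking logarithms gives $\calE(e)\le\calE(\ell-m^j)+2SA\log2$ for $j=1,2$. Hence \eqref{eq:gd} and \eqref{eq:mean} both hold up to an additive $2SA\log2$. The proofs above use the particular predictor only through these two inequalities.
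\end{proof}

\section{Proof of the Regret Lower Bound (deferred from Section~\ref{sec:lower})}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let action $i\in\{1,2\}$ at $s_0$ lead deterministically to a state $s^i$ in the last layer. Put
\[
x^i=(s^i,1),\quad p_t^i=q_t(s_0,i),\quad r_t^i=q_t(x^i),\quad
\delta_t=\tfrac12-\min_ir_t^i,\quad R=\sum_{t=1}^T\delta_t .
\]
Since $r_t^i\le p_t^i$ and $p_t^1+p_t^2=1$, we have $\delta_t\ge0$, and all four numbers $p^i_t,r^i_t$ lie within $\delta_t$ of $\frac12$.

The environment sets $\ell_t(s_0,\cdot)=m_1(s_0,\cdot)$. On the last layer, it gives loss $0$ to the pair $x^i$ with the smaller $r_t^i$ (to $x^1$ in a tie), and loss $\frac12$ to the other three pairs. This is allowed because $q_t$ is determined by earlier episodes. The learner's expected loss on that layer is $\frac14+\frac12\delta_t$. The policy that is uniform at $s_0$ and then takes action $1$ pays $\frac14$. Hence $\Reg_T\ge\frac12\E R$.

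\emph{1. The inverse learning rates are controlled by $R$.}
At $s_0$ the prediction is always exact, so $\beta_t(s_0,i)=4$ throughout. At $x^i$ we have $m_t(x^i)\in[0,\frac12]$, so $|e_t(x^i)|\le\frac12$. If $x^i$ is not visited, then $u_t(x^i)=0$. If it is visited, then $v_t(x^i)=\pi_t(2\mid s^i)\,e_t(x^i)$, where $\pi_t(2\mid s^i)=1-r_t^i/p_t^i\le4\delta_t$. In both cases \eqref{eq:old} gives $\zeta_t(x^i)\le\delta_t$. By Step 4 and \eqref{eq:beta}, which remains valid for this rule,
\begin{equation}\label{eq:slow}
0\le\beta_{t+1}(x^i)-\beta_t(x^i)\le\delta_t,\qquad \beta_t(x^i)\le4\sqrt{1+R}.
\end{equation}

\emph{2. A jump in the estimates forces an imbalance.}
Let $K_t=\sum_{\tau<t}\hatl_\tau+m_t$ and $D_t=K_t(x^1)-K_t(x^2)$. Note that $K_t(s_0,1)=K_t(s_0,2)$. Mass can be moved in either direction between the paths ending in $x^1$ and $x^2$, so optimality in \eqref{eq:oftrl} gives
\[
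D_t=\frac4{p_t^1}-\frac4{p_t^2}+\frac{\beta_t(x^1)}{r_t^1}-\frac{\beta_t(x^2)}{r_t^2}.
\]
If $\delta_t\le\frac14$, each of $1/p_t^i$ and $1/r_t^i$ is within $8\delta_t$ of $2$. By \eqref{eq:slow}, $D_t$ is then within $128\sqrt{1+R}\,\delta_t$ of $2\beta_t(x^1)-2\beta_t(x^2)$. Using \eqref{eq:slow} once more,
\begin{equation}\label{eq:jump}
|D_{t+1}-D_t|\le130\sqrt{1+R}\,(\delta_t+\delta_{t+1})\qquad\text{whenever }\delta_t,\delta_{t+1}\le\tfrac14 .
\end{equation}

\emph{3. Jumps are frequent.}
Suppose that $\ell_t(x^1)=\frac12$ and $\ell_t(x^2)=0$; the other case is symmetric. The prediction cannot fall at $x^1$ or rise at $x^2$ in this episode. With $a_i=|e_t(x^i)|$, it follows that
\[
D_{t+1}-D_t\ge\hatl_t(x^1)-\hatl_t(x^2)=\tfrac12-a_1-a_2+\sum_{i}\I_t(x^i)\frac{a_i}{r_t^i}.
\]
Since $r_t^1+r_t^2\le1$, some $i$ determined by the past has $a_i/r_t^i\ge a_1+a_2$. That pair $x^i$ is visited with probability at least $\frac12-\delta_t$. So for each $t<T$, the event
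\[
\big\{\delta_t>\tfrac14\big\}\cup\big\{|D_{t+1}-D_t|\ge\tfrac12\big\}
\]
has probability at least $\frac14$. If $N$ counts the episodes in which it occurs, then $\E N\ge(T-1)/4$.

Each such episode has $260\sqrt{1+R}\,(\delta_t+\delta_{t+1})\ge1$. This is trivial if $\delta_t$ or $\delta_{t+1}$ exceeds $\frac14$, and otherwise it follows from \eqref{eq:jump}. Summing gives $N\le520(1+R)^{3/2}$. Since $N\le T$, we get $N\le T^{1/3}N^{2/3}\le65\,T^{1/3}(1+R)$. Taking expectations yields $1+\E R\ge(T-1)/(260\,T^{1/3})$, which proves the theorem.
\end{proof}

\end{document}
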